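# On the Statistical Benefits of Trajectory Crossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheikhi and Russo (2023) describe the benefits of temporal difference learning (TD) through two quantities: an inverse pooling coefficient, and the time two trajectories need to cross under the most favorable coupling. We determine how much the second quantity says about the first. In every finite Markov reward process, fast crossing forces pooling. In an experiment with $k$ equally likely actions, horizon $T$, constant one-step variance and crossing time $H$, the worst-case ratio of TD's asymptotic variance to Monte Carlo's is of order
$$\frac HT+\frac{\min\{H,\log k\}}{k}.$$
One example attains this order for all $k$ actions at once, and no estimator improves on TD there. We also find exact constants in both regimes of the minimum. They come from two sharp inequalities for copies of a Markov chain that meet but need not stay together.

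## 1 Introduction

Suppose an experiment randomizes users among $k$ actions and follows each user for $T$ periods. Monte Carlo (MC) evaluates an action from the users who received it. TD also uses other users who pass through the same states. When is that borrowed data useful?

Cheikhi and Russo (2023) offer two answers. For values, the ratio of the two asymptotic variances is an *inverse trajectory pooling coefficient*. This is exact, but it depends on all visit frequencies up to termination. For differences of values, they propose the *trajectory crossing time*: the expected time until trajectories from two states have visited a common state, minimized over couplings. A small crossing time can be certified by exhibiting one coupling of the first few steps.

Such a certificate is weaker than it appears. A coupling may use the future of one trajectory to choose the present of the other, so trajectories that cross cannot in general be glued together. The bound stated in their Theorem 8.4 fails for this reason. It is then unclear whether crossing guarantees any substantial benefit. We show that it does, and we find the size of the guarantee.

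**Our contributions.** We work in their setting of tabular batch TD with independent trajectories.

1. *Crossing implies pooling.* Let a state be visited with probability $p$, and let its trajectory cross a logged trajectory in expected time $H$. MC pays a factor $1/p$ on the noise of the entire horizon. Up to constants, TD pays $1/p$ on only $H$ periods, and $\min\{H,\log(2/p)\}$ on the rest. This holds with cycles, random horizons and unequal noise levels (Theorem 5.1).
2. *The guarantee cannot be improved.* An example matches it up to a universal constant, jointly in $k$, $T$ and $H$. The lower bound holds for values and advantages, and for every estimator (Theorem 6.1).
3. *Exact constants.* If crossing surely occurs by time $m$, the best possible factor is exactly $m$. For large $H$ it is $2\ln k+O(1)$. With two actions and large $H$, the worst-case effective horizon of advantage estimation is $(T+2H)/3+o(T)$ (Section 7).

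**On the scope of the results.** All variances are asymptotic in the number of trajectories. We do not bound the sample size at which they become accurate.

## 2 Related works

Sutton (1988) introduced TD, and Grünewälder and Obermayer (2011) compared its batch form with MC. We start from the variance formulas of Cheikhi and Russo (2023). Mou and Qian (2024) show that TD's variance is locally minimax and give finite-sample guarantees under incomplete coverage. Pan and Schölkopf (2026) compare phased TD with MC. To our knowledge, no earlier result bounds the pooling coefficient by the crossing time.

Rosenthal (1997) observed that copies of a Markov chain which meet cannot always be made to coalesce. Häggström (2001) gave copies that surely meet although their laws stay apart. Attaching long corridors to his absorbing states is already enough to contradict Theorem 8.4 of Cheikhi and Russo.

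The closest work to ours is Hirscher and Martinsson (2015). They prove that sure meeting bounds the total variation distance by $1/2$, and that this constant is sharp. That bound allows half of an action's trajectories to reach states that no other action reaches, so it cannot certify more than a twofold gain. Our Theorem 7.2 extends their martingale argument to general convex divergences and identifies one pair of laws that is extremal for all of them. The example in Section 4 modifies the one in their Section 5 by using rates on different scales.

Theorems 5.1 and 7.1 need a different argument, because they use how *soon* trajectories cross. We use indices from search theory: the reservation value of Weitzman (1979), and the index of Gittins (1979) in the running-minimum form of Weber (1992) and Dumitriu, Tetali and Winkler (2003). The random delay in Appendix A.4 is the device behind shift-coupling (Aldous and Thorisson, 1993).

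## 3 Problem Formulation

### 3.1 Estimators and their variances

A Markov reward process (MRP) has finitely many states and an absorbing terminal state $\emptyset$, reachable from every state. Rewards have finite variance and stop at termination. The value $V(s)$ is the expected total reward from $s$, and the advantage of $s$ over $s'$ is $V(s)-V(s')$. We observe $n$ independent *logged* trajectories with initial law $d$.

Let $g_\beta(x)$ be the expected number of visits to a nonterminal state $x$ from an initial state or law $\beta$. Put $\nu=g_d$, and discard states with $\nu(x)=0$. Let $p_s$ be the probability that a logged trajectory visits $s$. The strong Markov property gives
$$\nu\ge p_s\,g_s. \tag{1}$$
The one-step variance is $w(x)=\mathrm{Var}[R_{t+1}+V(S_{t+1})\mid S_t=x]$, with $w(\emptyset)=0$. Define
$$\sigma^2=\max_x w(x),\qquad W=\max_x\sum_y g_x(y)w(y).$$
Thus $W$ is the largest variance of the total reward from any state. It is at most $\sigma^2$ times the largest expected horizon.

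First-visit MC averages the total rewards that follow the first visit to a state. Batch TD solves the empirical Bellman equation. By Cheikhi and Russo (2023, Propositions B.4 and B.5), the errors multiplied by $\sqrt n$ converge to centered normal laws with variances
$$v_{\rm MC}(s)=\frac1{p_s}\sum_x w\,g_s,\qquad v_{\rm TD}(s)=\sum_x \frac{w\,g_s^2}{\nu},\qquad v_{\rm TD}(s,s')=\sum_x \frac{w\,(g_s-g_{s'})^2}{\nu}. \tag{2}$$
The last formula is for the advantage. The inverse trajectory pooling coefficient is $C(s)=v_{\rm TD}(s)/v_{\rm MC}(s)$, which is at most $1$ by (1). Note also that
$$v_{\rm TD}(s,s')\le v_{\rm TD}(s)+v_{\rm TD}(s'). \tag{3}$$

### 3.2 Crossing times

**Definition 3.1.** For two trajectories, let $\theta$ be the first $t\ge1$ at which $\{S_0,\dots,S_t\}$ and $\{S_0',\dots,S_t'\}$ share a state, possibly the terminal one. The crossing time $H(s,\beta)$ is the infimum of $\mathbb E[\theta]$ over all couplings of trajectories started from $s$ and from $\beta$. We write $H(s)=H(s,d)$.

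Mixing couplings shows that $H(s)\le\sum_{s'}d(s')H(s,s')$. The main text of Cheikhi and Russo omits $S_0'$ from the second set. That can only increase the crossing time, and it changes nothing in our examples, so our results hold under either convention.

**Definition 3.2.** The class $\mathcal L(k,T,H)$ consists of the MRPs with the following properties.

- States form layers $0,\dots,T-1$. Each transition goes to the next layer, and the last layer leads to $\emptyset$.
- Layer $0$ consists of $k$ initial states, and $d$ is uniform on them.
- Every one-step variance equals $1$.
- Any two initial states have crossing time at most $H$.

In this class, trajectories from distinct initial states cross only by occupying the same state at the same time. MC has variance $kT$ for the value of an initial state, and $2kT$ for an advantage between two of them.

## 4 Intuition: rare outcomes on many scales

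Suppose webpage $s$ leads users through offers $z_1,\dots,z_{m-1}$, one per period. At $z_t$, a user subscribes to plan $a_t$ with probability $\varepsilon_t$ and then stays on that plan. Otherwise the user moves to the next offer.

Every other webpage leads to browsing. In each period $t=1,\dots,m-1$, a user who is still browsing lands on $z_t$ with the same probability $\varepsilon_t$, and continues from there. At time $m$, all users without a plan enter one common state.

The period in which the first kind of user accepts an offer has the same law as the period in which the second kind finds the offers. Couple these periods to be equal, including the outcome "never". The trajectories then surely cross by time $m$. Yet their laws $\mu,\mu'$ at time $m$ satisfy
$$\mu(a_t)=\varepsilon_t\prod_{i<t}(1-\varepsilon_i),\qquad \mu'(a_t)=\mu(a_t)\sum_{i\le t}\varepsilon_i. \tag{4}$$

Take the rates small and rapidly increasing. Plan $a_t$ then has frequency about $\varepsilon_t$ under $s$. Its frequency in the logs is about $\varepsilon_t^2$, provided $\varepsilon_t\gg1/k$. By (2), each plan adds about one unit of variance in every remaining period.

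So each period before crossing can create one poorly covered outcome. Each needs its own scale, and only about $\log k$ scales lie between $1/k$ and $1$. The next section shows that no MRP is substantially worse.

## 5 Value estimation and the crossing time

**Theorem 5.1.** For every MRP and every state $s$,
$$v_{\rm TD}(s)\le \frac{4\sigma^2H(s)}{p_s}+W\Big(10+6\min\big\{H(s),\lceil\log_2(1/p_s)\rceil\big\}\Big).$$

The first term is, up to a constant, MC's worst-case variance in a problem with horizon $H(s)$. To read the second, note that MC would have variance at most $W$ if *all* trajectories started at $s$. TD loses only a factor of order $\min\{H(s),\log(2/p_s)\}$ against that benchmark.

For rare states the horizon disappears altogether. If $p_s\le\sigma^2/W$, then $v_{\rm TD}(s)\le20\sigma^2H(s)/p_s$. In this regime horizon truncation applies to values themselves.

Advantages can be bounded through (3). There is also a bound that uses only the crossing time of the two states being compared.

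**Proposition 5.2.** If $p_s\le p_{s'}$, then
$$v_{\rm TD}(s,s')\le \frac{4\sigma^2H(s,s')}{p_s}+\frac W{p_{s'}}\Big(11+6\min\big\{H(s,s'),\lceil\log_2(p_{s'}/p_s)\rceil\big\}\Big).$$

When a rare treatment is compared with a common control, the term involving the full horizon is divided by the frequency of the control.

## 6 A matching lower bound

Let $k\ge2$ be a power of two, and define
$$\Gamma=\frac HT+\frac{\min\{H,\log_2k\}}{k}.$$
In $\mathcal L(k,T,H)$ we have $\sigma^2=1$ and $W=T$. For initial states, Theorem 5.1 and (3) therefore give
$$C(s)\le16\,\Gamma,\qquad \frac{v_{\rm TD}(s,s')}{2kT}\le16\,\Gamma .$$

**Theorem 6.1.** For all integers $4\le H\le T$, some MRP in $\mathcal L(k,T,H)$ satisfies
$$C(s)\ge\frac{\Gamma}{504},\qquad \frac{v_{\rm TD}(s,s')}{2kT}\ge\frac{\Gamma}{504}$$
for every initial state $s$ and for at least half of the pairs of initial states.

Moreover, fix any of these values or advantages, let $v$ be its TD variance, and let $\epsilon>0$. There is a family of MRPs with the same transitions and with one-step variances at most $1+\epsilon$, over which every sequence of estimators satisfies $\liminf_n n\cdot\sup\mathrm{MSE}\ge v$.

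The constants are not optimized. Unlike the example in Section 4, this one has no distinguished action: all $k$ actions are hard simultaneously.

Theorem 8.4 of Cheikhi and Russo asserts the bound $2\sigma^2H(s,s')/\min\{p_s,p_{s'}\}$, which is at most $2kH$ in this class. Its proof splices two trajectories at their crossing, and under a general coupling this changes their laws. Our two bounds show exactly when its conclusion survives. A bound of order $kH$ holds throughout $\mathcal L(k,T,H)$ if and only if $T\min\{H,\log k\}=O(kH)$. In particular, it holds whenever there are at least as many actions as periods.

## 7 Exact constants

Consider two copies $X,X'$ of a finite Markov chain on times $1,\dots,m$. The chain may be time-inhomogeneous, and the initial laws and the coupling are arbitrary. The copies *meet* if $X_t=X_t'$ for some $t\le m$. Let $\mu,\mu'$ be their laws at time $m$.

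**Theorem 7.1.** If the copies meet almost surely, then $\mu\ll\mu'$ and
$$\chi^2(\mu\,\|\,\mu')=\sum_x\frac{\mu(x)^2}{\mu'(x)}-1\le m-1 .$$
The constant $m-1$ is best possible for every $m$.

Without a limit on $m$, the worst case is the pair of densities $2y$ and $2(1-y)$ on $[0,1]$.

**Theorem 7.2.** Let $F:[0,\infty)^2\to\mathbb R$ be continuous, convex and positively homogeneous of degree one. If the copies meet with probability $1-\delta$, then
$$\sum_xF\big(\mu(x),\mu'(x)\big)\le\delta\big(F(1,0)+F(0,1)\big)+(1-\delta)\int_0^1F(2y,2-2y)\,dy .$$
For each $\delta$, a single sequence of chains approaches equality for every such $F$.

Taking $F(a,b)=(a-b)_+$ recovers the sharp total variation bound of Hirscher and Martinsson. Taking $F(a,b)=-\sqrt{ab}$ shows that sure meeting forces $\sum_x\sqrt{\mu\mu'}\ge\pi/4$. For TD we obtain the following.

**Corollary 7.3.** Let $k\ge2$, and let $s$ be an initial state of an MRP in $\mathcal L(k,T,H)$, with $H\le T$.

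(i) Suppose $s$ can be coupled with each other initial state to cross surely by time $m$. Then $C(s)\le m/T+m/k$, and the coefficient $m$ of $1/k$ cannot be reduced.

(ii) In general,
$$C(s)\le\frac HT+\Big(1-\frac HT\Big)\varphi_k,\qquad \varphi_k=\int_0^1\frac{2y^2\,dy}{y+(k-1)(1-y)}=\frac{2\ln k+O(1)}k .$$

(iii) If $k=2$, the advantage between the initial states satisfies $v_{\rm TD}(s,s')\le4(T+2H)/3$. MC's variance is $4T$.

For fixed $k$, the bounds in (ii) and (iii) are attained up to a factor $1-o(1)$ as $H\to\infty$, uniformly in $T\ge H$.

Thus, with two actions and $1\ll H\ll T$, crossing guarantees a threefold reduction in the variance of the advantage estimate, and no more.

## 8 Open questions

Theorem 7.1 assumes a sure deadline for meeting, whereas Theorem 5.1 needs only an expected crossing time. We do not know the best constant under the weaker assumption. The examples that attain Corollary 7.3 have one distinguished action, and the exact constants for the average of $C(s)$ over actions are also open. Finally, the hard instances rely on rare states, so it would be useful to know what crossing guarantees before those states have been observed.

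## References

- D. Aldous and H. Thorisson (1993). Shift-coupling. *Stochastic Processes and their Applications* 44.
- D. Cheikhi and D. Russo (2023). On the statistical benefits of temporal difference learning. *ICML*; arXiv:2301.13289.
- I. Dumitriu, P. Tetali and P. Winkler (2003). On playing golf with two balls. *SIAM Journal on Discrete Mathematics* 16.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- J. Gittins (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41.
- S. Grünewälder and K. Obermayer (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning* 83.
- O. Häggström (2001). A note on disagreement percolation. *Random Structures & Algorithms* 18.
- T. Hirscher and A. Martinsson (2015). Segregating Markov chains. arXiv:1510.03661.
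- W. Mou and J. Qian (2024). Temporal difference learning adapts to incomplete coverage: an oracle inequality over subgraphs. arXiv:2411.09731.
- H.-R. Pan and B. Schölkopf (2026). On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.
- J. Rosenthal (1997). Faithful couplings of Markov chains: now equals forever. *Advances in Applied Mathematics* 18.
- R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2.
- M. Weitzman (1979). Optimal search for the best alternative. *Econometrica* 47.

## A Proofs

### A.1 Proof of Theorem 5.1 and Proposition 5.2

Both results follow from a bound that allows any reference law covered by the data.

**Proposition A.1.** Write $p=p_s$. Let $\beta$ be an initial law, and let $q\in[p,1]$ satisfy $qg_\beta\le\nu$. Put $J=\lceil\log_2(q/p)\rceil$. Then
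$$v_{\rm TD}(s)\le\frac{4\sigma^2H(s,\beta)}p+\frac Wq\big(10+6\min\{H(s,\beta),J\}\big).$$

Theorem 5.1 is the case $\beta=d$, $q=1$. For Proposition 5.2, take $\beta=s'$ and $q=p_{s'}$, which (1) permits. Then use (3) and $v_{\rm TD}(s')\le v_{\rm MC}(s')\le W/p_{s'}$.

**Notation.** We may assume $\sigma^2>0$. Write $v=v_{\rm TD}(s)$ and $r=g_s/\nu$, with $r(\emptyset)=0$. Then $0\le r\le1/p$, and
$$v=\sum_x g_s\,w\,r=\sum_x\nu\,w\,r^2. \tag{5}$$
Set $\lambda=3W/q$. Define *levels* $c_j=2^{-j}/p$ for $j=0,\dots,J$, so that $c_J\le1/q$. Let
$$\ell_c(x)=\sum_y g_x(y)\,w(y)\,(r(y)-c)_+,\qquad \ell_c(\emptyset)=0 .$$
The *index* $u(x)$ is the smallest level $c$ with $\ell_c(x)\le\lambda$. It exists because $\ell_{c_0}=0$.

The index depends only on the state, so two trajectories that cross share an index value. We bound the index along each trajectory separately, which lets us avoid any assumption on their joint law.

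**Lemma A.2.** A trajectory $S'$ started from $\beta$ satisfies
$$\mathbb E\Big[\max_tu(S_t')\Big]\le\frac1q+\frac v{4W}.$$

*Proof.* We have $\ell_c(x)=w(x)(r(x)-c)_++\mathbb E[\ell_c(S_1)\mid S_0=x]$. Hence $\ell_c(S_t')$ is a nonnegative supermartingale. If $u(x)>c_j$, then $\ell_{c_j}(x)>\lambda$. The maximal inequality and $g_\beta\le\nu/q$ give
$$\mathbb P\Big[\max_tu(S_t')>c_j\Big]\le\frac1{q\lambda}\sum_x\nu\,w\,(r-c_j)_+ .$$
Since $c_{j-1}-c_j=c_j$,
$$\mathbb E\Big[\max_tu(S'_t)\Big]=c_J+\sum_{j=1}^Jc_j\,\mathbb P\Big[\max_tu(S_t')>c_j\Big]\le\frac1q+\frac1{3W}\sum_x\nu\,w\sum_{j=1}^Jc_j(r-c_j)_+ .$$
If no level is below $r$, the inner sum is zero. Otherwise let $c$ be the largest such level. The inner sum is then at most
$$\sum_{i\ge0}2^{-i}c\,(r-2^{-i}c)=2cr-\tfrac43c^2\le\tfrac34r^2 .$$
Now apply (5). ∎

**Lemma A.3.** For a trajectory $S$ started from $s$, define
$$\Xi_t=2W\,u(S_t)+\frac{2\sigma^2t}p+\lambda\big(1+\min\{t,J\}\big).$$
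Then $v\le\mathbb E[\min_t\Xi_t]$.

*Proof.* Call time $i$ a *record* if $\Xi_i<\Xi_t$ for all $t<i$. Time $0$ is a record. Let $\rho$ be the first minimizer of $\Xi$, which is the last record. The last two terms of $\Xi_t$ are nondecreasing in $t$, so the index strictly decreases from one record to the next. The number $N$ of records therefore satisfies
$$N\le1+\min\{\rho,J\}.$$

Put $t_0=\lfloor W/\sigma^2\rfloor$. Since $0\le u\le1/p$, we have $\Xi_t>\Xi_0$ for $t>t_0$. Thus $\rho\le t_0$, and $u(S_\rho)$ is determined by $S_0,\dots,S_{t_0}$. Given these states, the expectation of $\sum_tw(S_t)$ is at most $\sigma^2t_0+W\le2W$. Hence
$$\mathbb E\Big[u(S_\rho)\sum_tw(S_t)\Big]\le2W\,\mathbb E[u(S_\rho)]. \tag{6}$$

Before time $\rho$, use $wr\le\sigma^2/p$. From time $\rho$ on, use $r\le u(S_\rho)+(r-u(S_\rho))_+$. Adding nonnegative terms for the other records gives, on every path,
$$\sum_tw(S_t)r(S_t)\le\frac{\sigma^2\rho}p+u(S_\rho)\sum_tw(S_t)+\sum_{i\text{ record}}\ \sum_{t\ge i}w(S_t)\big(r(S_t)-u(S_i)\big)_+ .$$
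Whether $i$ is a record is determined by $S_0,\dots,S_i$. Given those states, the last inner sum has expectation $\ell_{u(S_i)}(S_i)\le\lambda$. Taking expectations and using (5) and (6),
$$v\le\mathbb E\Big[\frac{\sigma^2\rho}p+2Wu(S_\rho)+\lambda N\Big]\le\mathbb E[\Xi_\rho].\qquad∎$$

*Proof of Proposition A.1.* Fix any coupling. At some time $t\le\theta$, the state $S_t$ lies on the trajectory $S'$. Therefore
$$\min_t\Xi_t\le2W\max_tu(S_t')+\frac{2\sigma^2\theta}p+\lambda\big(1+\min\{\theta,J\}\big).$$
Take expectations and apply both lemmas:
$$v\le\frac{2W}q+\frac v2+\frac{2\sigma^2\,\mathbb E\theta}p+\frac{3W}q\big(1+\min\{\mathbb E\theta,J\}\big).$$
Rearrange and take the infimum over couplings. ∎

### A.2 Proof of Theorem 6.1

**Construction.** Put $L=\lfloor H/4\rfloor$ and $h=\min\{L,\log_2k\}$. Take a complete binary tree with leaves at height $0$ and root at height $h$. Assign $k/2^h$ initial states to each leaf. A trajectory from an initial state $s$ proceeds as follows.

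1. At times $0,\dots,L-1$, it follows a deterministic path used only by $s$.
2. At time $L$, it moves to the leaf of $s$ with probability $1/3$. With probability $2/3$, it moves to a uniformly random leaf.
3. It climbs one level per period up to an independent height $I$, where $\mathbb P[I\le j]=2^{j-h}$ for $0\le j\le h$.
4. It then follows a deterministic corridor, used only by the node it has reached, through time $T-1$.

This process is Markov: at height $j$ it enters the corridor with probability $\mathbb P[I=j\mid I\ge j]$. All rewards are independent $\mathcal N(0,1)$ variables, so $V=0$ and $w=1$.

**Crossing.** Since $\mathbb P[I=h]=1/2$, each trajectory is an equal mixture of three types:

- (A) its own leaf, with $I$ unconditioned;
- (B) a uniform leaf, with $I=h$;
- (C) a uniform leaf, with $I$ conditioned to be less than $h$.

For two initial states, use the type pairs (A, B), (B, A) and (C, C), each with probability $1/3$. In case (C, C), make the trajectories identical from time $L$.

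In the other two cases, let $M$ be the height of the lowest common ancestor of the two leaves. The type B leaf is uniform, so $\mathbb P[M\le j]=2^{j-h}$. This is also the law of the height $I$ of the type A trajectory, so we can couple them with $M=I$. Both trajectories then occupy that ancestor at time $L+M$.

Crossing thus occurs surely by time $L+h\le H$, and the MRP belongs to $\mathcal L(k,T,H)$.

**Variance.** By (2), the private paths contribute $kL$ to $v_{\rm TD}(s)$ and $2kL$ to $v_{\rm TD}(s,s')$.

Fix a time $t$ with $L+h<t<T$. Let $x$ be the state at that time in the corridor of a node $z$ of height $j<h$. Write $b_j=2^{j-h}$ and $e_j=\mathbb P[I=j]\ge b_j/2$. Then
$$g_s(x)=e_j\Big(\tfrac13\mathbf 1\{\text{the leaf of }s\text{ is in the subtree of }z\}+\tfrac23b_j\Big),\qquad\nu(x)=e_jb_j .$$
For each $j<h$, one node has indicator $1$. It contributes at least $e_j/(9b_j)\ge1/18$ to $v_{\rm TD}(s)$.

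Now suppose the leaves of $s$ and $s'$ lie in opposite halves of the tree, as they do for at least half of the pairs. For each $j<h$, two nodes have $|g_s(x)-g_{s'}(x)|=e_j/3$, and each contributes at least $1/18$ to $v_{\rm TD}(s,s')$. Thus both $v_{\rm TD}(s)$ and $v_{\rm TD}(s,s')/2$ are at least
$$kL+\frac{(T-1-L-h)\,h}{18}.$$
Finally, $L\ge H/7$, $h\ge\min\{H,\log_2k\}/7$, and $T-1-L-h\ge T/2-1\ge T/4$. The displayed quantity is therefore at least $kT\,\Gamma/504$.

**Arbitrary estimators.** Let $\eta=g_s$ or $\eta=g_s-g_{s'}$, according to the target. Change the reward at each state $x$ to $\mathcal N(\alpha\,\eta(x)/\nu(x),1)$, with unknown $\alpha\in[-\alpha_0,\alpha_0]$. For small $\alpha_0$, all one-step variances are at most $1+\epsilon$.

The target equals $\alpha v$, and one trajectory has Fisher information $\sum_x\eta^2/\nu=v$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\alpha$ below by the reciprocal of the sum of the sample and prior informations. The prior density $\alpha_0^{-1}\cos^2(\pi\alpha/2\alpha_0)$ has information $\pi^2/\alpha_0^2$. Every estimator of the target therefore satisfies
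$$\sup_\alpha\mathrm{MSE}\ge\frac{v^2}{nv+\pi^2/\alpha_0^2}.$$
Multiply by $n$ and let $n\to\infty$. ∎

### A.3 Proof of Theorem 7.1

Fix a function $f$ of the state at time $m$, and put $\lambda=1/2$. Define indices backward in time, starting from $\gamma_m=f$. Write $Y_t=\min_{t\le i\le m}\gamma_i(X_i)$. For $t<m$, let $\gamma_t(x)$ be the unique solution of
$$\mathbb E\big[(Y_{t+1}-\gamma_t(x))_+\mid X_t=x\big]=\lambda. \tag{7}$$
These functions do not depend on the initial law. Since $Y_t=Y_{t+1}-(Y_{t+1}-\gamma_t(X_t))_+$,
$$\mathbb E\Big[\min_t\gamma_t(X_t)\Big]=\mathbb E[f(X_m)]-\lambda(m-1). \tag{8}$$

**Lemma A.4.** For any initial law, $Z=f(X_m)$ satisfies
$$\mathbb E\Big[\max_t\gamma_t(X_t)\Big]\le\mathbb E Z+\frac{\mathrm{Var}\,Z}{4\lambda}.$$

*Proof.* Put $c_0=\mathbb EZ-\lambda$. Let $c_1<\dots<c_K$ be the successive strict running maxima above $c_0$ of the sequence $\gamma_t(X_t)$, $t<m$. We allow $K=0$ and set $c_{K+1}=\infty$. For $1\le i\le K+1$, let
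$$\Delta_i=(\min\{Z,c_i\}-c_{i-1})_+ .$$
Set $\Delta_{K+2}=\lambda$.

Suppose $c_i$ is first attained at time $t<m$. Then $Y_{t+1}\le\min\{Z,c_{i+1}\}$, so $(Y_{t+1}-c_i)_+\le\Delta_{i+1}$. Also, $\Delta_{i+1}>0$ forces $\Delta_i=c_i-c_{i-1}$. Hence
$$(c_i-c_{i-1})(Y_{t+1}-c_i)_+\le\Delta_i\Delta_{i+1}.$$
The increase in the running maximum at time $t$ is determined by $X_1,\dots,X_t$. Summing over $t$ and using (7) gives
$$\lambda\,\mathbb E[c_K-c_0]\le\mathbb E\sum_{i=1}^K\Delta_i\Delta_{i+1}.$$
Since $\max_t\gamma_t(X_t)\le c_K+\Delta_{K+1}$, it follows that
$$\lambda\,\mathbb E\Big[\max_t\gamma_t(X_t)-c_0\Big]\le\mathbb E\sum_{i=1}^{K+1}\Delta_i\Delta_{i+1}.$$

The last sum vanishes if $Z\le c_0$. Otherwise the $\Delta_i$ add up to $Z-c_0+\lambda$, and
$$\sum_i\Delta_i\Delta_{i+1}\le\Big(\sum_{i\text{ odd}}\Delta_i\Big)\Big(\sum_{i\text{ even}}\Delta_i\Big)\le\frac{(Z-c_0+\lambda)^2}4 .$$
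The right side has expectation $\mathrm{Var}(Z)/4+\lambda^2$, which proves the lemma. ∎

If the copies meet, then $\min_t\gamma_t(X_t)\le\max_t\gamma_t(X_t')$. Apply (8) to $X$ and Lemma A.4 to $X'$:
$$\mathbb E_\mu f-\mathbb E_{\mu'}f\le\tfrac12(m-1)+\tfrac12\mathrm{Var}_{\mu'}f .$$
Taking large multiples of the indicator of a $\mu'$-null set shows that $\mu\ll\mu'$. For $f=d\mu/d\mu'$, the left side and the variance both equal $\chi^2(\mu\|\mu')$. This gives the bound.

For sharpness, use the example of Section 4 with $\varepsilon_t=\varepsilon^{m-t}$, and let $\varepsilon\to0$. By (4), $\mu(a_t)^2/\mu'(a_t)\to1$ for each of the $m-1$ plans. The common state has probability tending to $1$ under both laws. Hence $\sum_x\mu^2/\mu'\to m$. ∎

### A.4 Proof of Theorem 7.2

**The inequality.** A continuous convex function on $[0,1]$ is a uniform limit of convex piecewise linear functions. By homogeneity, it suffices to treat linear $F$, for which equality holds, and
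$$F(a,b)=\big(\kappa a-(1-\kappa)b\big)_+,\qquad0<\kappa<1 .$$
For this $F$, the left side equals $\kappa\mu(B)-(1-\kappa)\mu'(B)$ for some set $B$. The right side equals $\delta\kappa+(1-\delta)\kappa^2$.

Let $\pi_t(x)=\mathbb P[X_m\in B\mid X_t=x]$. Along either copy this is a martingale in that copy's own filtration. Put
$$A=\mathbb P[\pi_t(X_t)>\kappa\text{ for all }t],\qquad A'=\mathbb P[\pi_t(X_t')>\kappa\text{ for some }t].$$
Optional stopping gives $\mu(B)\le\kappa+(1-\kappa)A$ and $\mu'(B)\ge\kappa A'$. When the copies meet, the first event implies the second, so $A\le A'+\delta$. Therefore
$$\kappa\mu(B)-(1-\kappa)\mu'(B)\le\kappa^2+\kappa(1-\kappa)\delta,$$
as required.

**Sharpness.** It suffices to treat $\delta=0$. For general $\delta$, send the copies to two distinct new absorbing states with probability $\delta$, and use homogeneity. We proceed in three steps.

*Step 1: two walks that visit a common site.* Let $\omega(j)=j(N+1-j)$. A walk at $j\in\{1,\dots,N\}$ moves to $j\pm1$ with probability $\omega(j\pm1)/(2\omega(j))$. With the remaining probability $1/\omega(j)$, it stops in an absorbing state labeled $j$.

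A path of moves from $i$ to $j$ has probability $\omega(j)/\omega(i)$ times its probability under simple random walk. Simple random walk from $1$, killed on leaving $\{1,\dots,N\}$, reaches $j$ with probability $1/j$. Its expected number of visits to $j$ is $2(N+1-j)/(N+1)$. Our walk from $1$ therefore satisfies
$$\mathbb P[\text{reach }j]=\frac{N+1-j}N,\qquad\mathbb P[\text{stop at }j]=\frac{2(N+1-j)}{N(N+1)} .$$

In particular, its maximum is uniform on $\{1,\dots,N\}$. By symmetry, so is the minimum of the walk from $N$. Couple the walks so that these two variables are equal. They then visit a common site. For their stopping laws, the sum of $F$ is
$$\frac1N\sum_{j=1}^NF\Big(\frac{2(N+1-j)}{N+1},\frac{2j}{N+1}\Big), \tag{9}$$
which tends to $\int_0^1F(2y,2-2y)\,dy$ as $N\to\infty$.

*Step 2: visiting it at the same time.* Start the copies in separate waiting states $e,e'$. Each waits for a time uniform on $\{1,\dots,D\}$ and then performs its walk. This defines a time-inhomogeneous Markov chain. Put $m=2D$.

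Suppose the coupled walks first reach the common site after $i$ and $i'$ steps. Draw the first delay $U$ independently of the walks, and choose the second delay by $U'\equiv U+i-i'\pmod D$. Given the walks, each delay is uniform, so both marginal laws are correct. The copies reach the common site simultaneously unless $U+i-i'\notin\{1,\dots,D\}$.

Hence, for fixed $N$, the probability $\zeta$ of failing to meet by time $m$ tends to $0$ as $D\to\infty$. So does the probability that either copy has not stopped by time $m$.

*Step 3: making the meeting certain.* Divide the weight of every coupled pair of paths by $1+\zeta$. Keep the pairs that meet. Replace each failed pair $(\tau,\tau')$ by two pairs $(\tau,\tilde\tau)$ and $(\tilde\tau',\tau')$, each with the weight of the failed pair. Here $\tilde\tau$ and $\tilde\tau'$ are fresh trajectories from $e$ and $e'$, respectively.

The total weight is $1$, and the new pairs meet at time $1$. The first marginal is the same chain, started at $e$ with probability $1/(1+\zeta)$ and at $e'$ otherwise. The second marginal is symmetric.

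Finally, $F$ is subadditive, so merging all unstopped states into one label cannot increase $\sum_xF(\mu,\mu')$. The merged laws converge to the stopping laws of Step 1 as $D\to\infty$. By continuity, the lower limit of $\sum_xF(\mu,\mu')$ is at least (9). Let $N\to\infty$, choosing $D$ so that the merged laws are within $N^{-2}$ of their limits in total variation. By homogeneity and uniform continuity on compact sets, this sequence works for every $F$. ∎

### A.5 Proof of Corollary 7.3

Let $\mu_t$ be the law at time $t$ from $s$. Let $\mu_t'$ be the law from a uniformly chosen other initial state, and put $\bar\mu_t=(\mu_t+(k-1)\mu'_t)/k$. By (2),
$$C(s)=\frac1{kT}\sum_{t=0}^{T-1}\sum_x\frac{\mu_t(x)^2}{\bar\mu_t(x)}. \tag{10}$$

**Part (i).** Each inner sum in (10) is at most $k$, which settles the case $m\ge T$. Otherwise, mix the given couplings, using identical copies when the logged trajectory starts at $s$. A trajectory from $s$ then surely meets a logged trajectory at a time in $\{1,\dots,m\}$. Theorem 7.1 bounds the inner sum at time $m$ by $m$. By data processing for $\chi^2$, the same bound holds at later times. Thus $C(s)\le m/T+m/k$.

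For sharpness, make the example of Section 4 layered by including time in the state, and give it $\mathcal N(0,1)$ rewards. Let $T\to\infty$, then $k\to\infty$, then $\varepsilon\to0$. By the calculation in Appendix A.3, $kC(s)\to m$.

**Parts (ii) and (iii).** Mixing optimal pairwise couplings gives a coupling of the trajectories underlying $\mu_t$ and $\mu_t'$ with $\mathbb E\theta\le H$. Optimal couplings exist because there are finitely many state sequences. Put $\delta_t=\mathbb P[\theta>t]$, so that $\sum_{t<T}\delta_t\le H$.

Apply Theorem 7.2 at each time $t\ge1$ with $\delta=\delta_t$. At $t=0$, its inequality holds with equality and $\delta_0=1$.

For (ii), use $F(a,b)=ka^2/(a+(k-1)b)$, with $F(0,0)=0$. Then $F(1,0)+F(0,1)=k$, and the integral is $k\varphi_k\le k$. Summing over $t$ gives the bound. For $k\ge3$, replacing $y^2$ by $1$ in $\varphi_k$ gives $2\ln(k-1)/(k-2)$ and changes the integral by at most $4/(k-1)$. This proves the stated estimate of $\varphi_k$.

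For (iii), use $F(a,b)=2(a-b)^2/(a+b)$. Then $F(1,0)+F(0,1)=4$, and the integral is $4/3$. Summing gives $v_{\rm TD}(s,s')\le4H+\frac43(T-H)$.

For attainment, fix a chain from Appendix A.4 that surely meets by some time $m$ and is nearly extremal for $\delta=0$. Let $H\ge m$. State $s$ enters the first copy, and every other initial state enters the second. With probability $\delta=(H-m)/T$, divert the two copies instead to two disjoint corridors. After time $m$, continue each state along its own corridor. Use $\mathcal N(0,1)$ rewards.

All crossing times are at most $m+\delta T=H$. Each of the last $T-m$ layers contributes
$$\delta\big(F(1,0)+F(0,1)\big)+(1-\delta)\sum_xF(\mu,\mu').$$
As $H\to\infty$, both $m/T$ and $|\delta-H/T|$ tend to $0$ uniformly in $T\ge H$. Since the fixed chain can be taken arbitrarily close to extremal, the bounds are attained up to a factor $1-o(1)$. ∎
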